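# Minimal Changes, Finite Rule Sets and Virtually Free Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of rewriting rules from change-minimised specifications of protein interactions. Mixtures are finite, and a specification consists of a local trigger and a local first-order invariant, both of any radius. Suppose that the rings which the invariant forces to close fit together in a tree-like way. We show that a trigger that can be met at all can then be met with boundedly many changes. This yields a finite rule set that performs only minimal transitions, applies whenever the specification can be met, and produces every transition with fewest changes. The result covers all local invariants that require no ring. For a fixed pattern of mandatory links and rings, the condition is exact: all specifications over the pattern admit synthesis if and only if the largest residually finite quotients of its fundamental groups are virtually free.

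## 1 Introduction

Much of what is known about a protein complex takes the form of a constraint. A subunit is never found without its partner, neighbouring subunits share a conformation, six of them close into a ring. A simulator needs a finite list of rewriting rules instead, as in Kappa [7].

Husson and Krivine [16] proposed to connect the two through a first-order logic of transitions. Their operator $\downarrow$ keeps the transitions whose set of changes is minimal for inclusion. They asked for a fragment in which minimised specifications can be turned into rules automatically, and Husson's thesis [15] gives one by means of typing rules.

The difficulty lies in the invariants, since restoring one at a protein may break it at the next. The rule *Invariant* of [16] avoids this by accepting only formulas of protection distance $0$. These can neither demand a binding partner nor test a partner's dynamic state.

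We drop this restriction. In general no finite rule set can then produce every minimal transition, so we ask for the following:

– Every application of a rule is a minimal transition of the specification.

– Some rule applies whenever the specification can be met.

– Every transition with the smallest number of changes is an application of a rule.

**Overview.** An invariant may require certain paths of links to close into rings. Unrolling all the other cycles of a complex gives its *unfolding*. The invariant has *bounded width* if its finite models have unfoldings of bounded treewidth. The complexes themselves may have any treewidth.

Our main theorem computes a rule set as above from a local trigger, a local invariant and a bound on its width. It also shows that the transitions with fewest changes are first-order definable, even when the parameters of the trigger are under unguarded existential quantifiers.

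We prove a converse for *scaffolds*, which prescribe a repeating pattern of links and rings. Each connected component of a scaffold presents a group. Synthesis is possible for all specifications over the scaffold exactly when these groups, as seen through their finite quotients, have free subgroups of finite index.

*Example.* Write $y\cdot a$ for the partner of $y$ along a link of type $a$. Consider the invariant saying that no protein is created or deleted and that, for all $y$,

$$y\cdot a \text{ exists},\qquad y\cdot aa\neq y,\qquad \mathsf{Active}(y)\leftrightarrow \mathsf{Active}(y\cdot a).$$

Its models are unions of loops of length at least $3$, each uniformly active or inactive. The trigger asks that $x$ be active in the postcondition.

Activating the whole loop of $x$ is a minimal transition however long the loop is. So minimal transitions have unbounded size. Yet five changed proteins always suffice. If the loop has length at least $6$, detach three consecutive proteins including $x$, close both parts, and activate the small one.

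Now add a second mandatory link $b$, along which $\mathsf{Active}$ is also constant, and require $y\cdot ab=y\cdot ba$. The complexes are sheets, the group is $\mathbb Z^2$, and no bounded number of changes suffices. If we also require $y\cdot b^{13}=y$, the complexes are closed tubes. The group is then $\mathbb Z\times\mathbb Z/13$, and a bound exists again.

**Structure of the paper.** Section 2 fixes the vocabulary. Section 3 defines invariants, width and scaffolds, and Section 4 defines minimisation and rules. Section 5 states the results. Section 6 proves them, by cutting states into bounded pieces that can be counted and glued back differently.

## 2 Preliminaries

We use the forests of linked bounded trees of [16], restricted to finite structures. First-order definability is always meant over finite transitions.

A *protein* is a tree of bounded height and degree with static names. Its *kind* is its isomorphism type, and there are finitely many kinds. A *site* is the address of a node in such a tree. Let $d$ be the number of sites.

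A *state* on a finite set $D$ of proteins says which of them are present and which dynamic labels their nodes carry. It also gives a symmetric functional relation $\mathsf{Link}$ on the nodes. By convention a protein is present or absent as a whole, and an absent protein has no dynamic label and no link.

**Transitions.** A *transition* is a pair $(A,B)$ of states on the same set, with the proteins absent from both discarded. Its *precondition* is the present part of $A$. A formula $\psi$ about states refers to $A$, and its copy $\psi^\star$ refers to $B$. Variables range over proteins, which does not affect first-order definability. Free variables, or *parameters*, denote proteins of the precondition.

**Paths.** A *letter* is a pair of sites $e=(s,s')$, with inverse $\bar e=(s',s)$. We write $p\cdot e=q$ if site $s$ of $p$ is linked to site $s'$ of $q$. Letters and words thus act as partial injections, and $\bar w$ denotes the inverse of a word $w$. The proteins form a graph of degree at most $d$, whose components are the *complexes*. Distances in a transition use the links of both states.

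The *local state* of $p$ consists of its kind, its presence, its labels and the set of letters defined at it. Two states *agree at* $p$ if they give it the same local state and the same partners $p\cdot e$. Otherwise $p$ is *changed*.

A *trigger* $\tau(\mathbf x)$ is a first-order formula about transitions in which each quantifier ranges over the partners of an earlier variable, in either state. Negation and equality are unrestricted. A trigger of quantifier depth $r$ sees only the proteins within distance $r$ of $\mathbf x$.

## 3 Invariants, rings and scaffolds

An *invariant* is a sentence $I=\forall y.\,\theta(y)$ about one state. Here $\theta$ is built with $\wedge$ and $\vee$ from the following atoms and their negations:

– "$y\cdot w$ exists and has local state $\ell$";

– $y\cdot w=y\cdot w'$, meaning that both exist and are equal.

Any first-order property of a bounded neighbourhood of $y$ can be written in this way. The variable $y$ also ranges over absent proteins, so $I\wedge I^\star$ can forbid the creation and deletion of chosen kinds.

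An invariant is *ring-free* if all its equalities are negated. It may require links and forbid rings, but it has no means of requiring a ring.

**Definition.** A *ring system* $\rho$ on a state gives each protein $p$ a set $\rho(p)$ of words $w$ with $p\cdot w=p$, called its *rings*. It *justifies* $\theta$ at $p$ if $\theta(p)$ holds when each unnegated atom $y\cdot w=y\cdot w'$ is read as $w\overline{w'}\in\rho(p)$.

Fix a protein in a complex and consider the words defined at it. Identify two such words when they differ by insertions and deletions of backtracks $e\bar e$, or of rings of the protein reached at that point. The classes are the vertices of the *unfolding* $U$, on which letters act by appending.

The classes of closed words form a group $\pi$, which acts freely on the vertices of $U$ with the complex as quotient. In topological terms, $U$ is the universal cover of the complex with a disc glued along each ring. We regard it as a simple graph, possibly infinite. The rings lift to closed walks that generate its cycle space.

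**Definition.** Let $k\ge1$. A ring system has *width at most $k$* if its rings have length at most $k$ and all its unfoldings have treewidth at most $k$. An invariant has *width at most $k$* if each of its models has such a ring system justifying $\theta$ everywhere.

**Proposition 3.1.** *Ring-free invariants have width at most $1$, and conjunction with a ring-free invariant does not increase width. An invariant whose models have bounded treewidth has bounded width.*

*Proof.* Without rings the unfoldings are trees. A true ring-free formula is justified by every ring system.

For the last claim, let $r$ bound the length of the words of $\theta$. Take a tree decomposition of a model and enlarge each bag to its $r$-neighbourhood, which has bounded size $N$. Take as rings all closed walks of length at most $2\max(r,N)$ that stay inside a bag. They justify $\theta$. They also generate all closed walks inside a bag, so in an unfolding $U$ each component of the preimage of a bag has at most $N$ vertices.

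Form a graph $H$ with one node for each bag and each such component. Give it one edge for each component of the preimage of the intersection of two adjacent bags. The nodes and edges that contain a given vertex of $U$ form a tree, and the trees of adjacent vertices meet in a tree. So walks of $U$ project to walks of $H$, up to backtracks. Every closed walk of $H$ arises in this way, because the components are connected, and rings project to trivial walks. Hence $H$ is a tree, and it decomposes $U$ into bags of size at most $N$. ∎

**Scaffolds.** A *scaffold* $\mathfrak X$ is a state, with all proteins present, together with a finite ring system. Its proteins are called *roles*, and each role is also used as a new dynamic label. The invariant $I_{\mathfrak X}$ says that a protein $p$ has at most one role, and that if it has role $u$ then:

– $p$ has the kind of $u$;

– whenever $u\cdot e$ is defined, $p\cdot e$ exists and has role $u\cdot e$;

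– $p\cdot w=p$ for every ring $w$ of $u$.

Other sites, and proteins without a role, are unconstrained. An *invariant over $\mathfrak X$* is a conjunction $I_{\mathfrak X}\wedge J$ with $J$ ring-free, in any signature that extends that of $I_{\mathfrak X}$.

Each complex of $\mathfrak X$ has a finitely presented group $\pi$. Let $\Gamma$ be its largest residually finite quotient, that is, its quotient by the intersection of its subgroups of finite index. We call these groups $\Gamma$ *the groups of $\mathfrak X$*. A group is *virtually free* if it has a free subgroup of finite index. This includes the finite groups.

## 4 Change minimisation and rules

A *specification* is a formula

$$\phi(\mathbf x)=\tau(\mathbf x)\wedge I\wedge I^\star$$

with $\tau$ a trigger and $I$ an invariant.

The *changes* of a transition are the atomic facts on which its two states differ. Its *cost* is the number of its changes, which is within constant factors of the number of changed proteins.

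Compare the models of a formula $\psi$ that have a given precondition and given parameters. Those whose set of changes is minimal for inclusion satisfy $\downarrow\!\psi$, as in [16]. Those of least cost satisfy $\Downarrow\!\psi$. Clearly $\Downarrow\!\psi$ implies $\downarrow\!\psi$.

A *rule* is a finite set of proteins with marked parameters, and with local states and mutual links both before and after. A local state may declare a link whose partner is not given. Such a link is *dangling*, and it must be dangling on both sides.

To apply a rule to a precondition at $\mathbf x$, map the initially present proteins of the rule injectively into it. The map must preserve local states and links, and send the parameters to $\mathbf x$. Then perform the changes of the rule, leaving dangling links as they are. These are rules in the style of Kappa, without side effects or global conditions.

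**Definition.** A rule set *implements* $\phi$ if the following hold for every precondition satisfying $I$ and every $\mathbf x$:

– each application at $\mathbf x$ satisfies $\downarrow\!\phi$;

– if some transition from this precondition satisfies $\phi(\mathbf x)$, then some rule applies at $\mathbf x$.

## 5 Rule synthesis

Our main theorem is the following.

**Theorem 5.1 (Synthesis).** *Let $\phi(\mathbf x)$ be a specification whose invariant $I$ has width at most $k$. From $\phi$ and $k$ one can compute a finite rule set that implements $\phi$. For each precondition satisfying $I$ and each $\mathbf x$, its applications of least cost are exactly the models of $\Downarrow\!\phi$. Both $\Downarrow\!\phi$ and $\Downarrow\!(\exists\mathbf x.\,\phi)$ are first-order definable.*

By Proposition 3.1, this applies to every ring-free invariant without further hypothesis. For scaffolds, bounded width is also necessary.

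**Theorem 5.2 (Scaffolds).** *For a scaffold $\mathfrak X$ the following are equivalent.*

1. *The groups of $\mathfrak X$ are virtually free.*
2. *Every invariant over $\mathfrak X$ has bounded width.*
3. *Every specification with an invariant over $\mathfrak X$ is implemented by a finite rule set.*
4. *For every such specification $\phi$, the formula $\Downarrow\!(\exists\mathbf x.\,\phi)$ is first-order definable.*

Theorem 5.1 rests on a statement about states alone.

**Theorem 5.3 (Repair).** *For each invariant $I=\forall y.\,\theta$ and each $k$ one can compute a constant $C$ with the following property. Let $A$ and $B$ be states on the same set $D$, with ring systems of width at most $k$. Suppose that $\theta$ is justified everywhere in $B$, and at all but $v$ proteins in $A$. Then for every $S\subseteq D$, some model of $I$ on $D$ agrees with $B$ on $S$, and agrees with $A$ at all but $C(v+|S|)$ proteins.*

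This also measures the effect of new knowledge. Suppose that a model of an invariant of bounded width violates a further, ring-free invariant at $v$ proteins. If its proteins can be arranged to satisfy both invariants, then $O(v)$ changes suffice.

The minimal transitions that Theorem 5.1 leaves out can still be carried out in several steps.

**Theorem 5.4 (Runs).** *From $k$ and an invariant $I$ of width at most $k$, one can compute a finite set of rules that preserve $I$ and connect any two models of $I$ on the same set of proteins.*

The proof of Theorem 5.2 has two further consequences. A finitely presented group has *linear stability rate* [3] if there is a constant $C$ with the following property. Whenever permutations of a finite set, one for each generator, violate the relations at $v$ points, changing them at $Cv$ points or fewer gives an action on the same set.

**Corollary 5.5.** *(a) It is undecidable whether a scaffold satisfies the conditions of Theorem 5.2. (b) A finitely presented, residually finite group with linear stability rate is virtually free.*

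## 6 Proofs

Subsection 6.1 decomposes unfoldings in a way that respects their symmetries. Subsection 6.2 uses this to cut states into pieces, and Subsection 6.3 rearranges the pieces. Subsection 6.4 derives the main theorem, and Subsection 6.5 treats scaffolds. Up to Subsection 6.4, *bounded* means bounded by a computable function of the signature, the formulas and $k$.

### 6.1 Symmetric tree decompositions

**Lemma 6.1.** *From $d$ and $k$ one can compute a number $N$ with the following property. Let $U$ be a connected graph of degree at most $d$ and treewidth at most $k$, whose cycle space is generated by closed walks of length at most $k$. Then $\mathrm{Aut}(U)$ acts on a properly two-coloured tree $T$, preserving colours. Moreover there is an equivariant family of subtrees $T_u$, one for each vertex $u$ and each with a base node, such that:*

– *the base node of $T_u$ lies in $T_{u'}$ whenever $u'$ is within distance $k$ of $u$;*

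– *each $T_u$ has at most $N$ nodes, and each node lies in at most $N$ of the $T_u$.*

*Proof.* A *cut* is a nonempty proper vertex set $X$ with finite edge boundary $\partial X$. Its *sides* are $X$ and $X^c$, and we count these as the same cut. Two cuts *cross* if the four intersections of their sides, the *corners*, are nonempty. Otherwise they are *nested*.

A *bond* is a cut with connected sides, or equivalently with minimal boundary. Put $n=d(k+1)$, and let $\mathcal B$ be the set of bonds with at most $n$ boundary edges.

*Boundaries have bounded diameter.* Let $X\in\mathcal B$. Consider the equivalence relation on $\partial X$ generated by lying on a common generating walk. A class meets each generating walk, and hence each cycle, an even number of times. So it is the boundary of a cut, and by minimality it is all of $\partial X$. The endpoints of $\partial X$ are therefore within distance $nk$ of one another. In particular each edge lies in the boundaries of boundedly many members of $\mathcal B$.

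If $Y\in\mathcal B$ crosses $X$, then each side of $Y$ spans an edge of $\partial X$. A shortest path between these two edges meets $\partial Y$. Hence $X$ crosses at most $m$ members of $\mathcal B$, with $m$ bounded.

*Ranks.* For a cut $Z$, let $\mu(Z)$ be the number of members of $\mathcal B$ that cross it. Put

$$\operatorname{rk}Z=(m+1)|\partial Z|+\mu(Z),\qquad Q=(m+1)n+m.$$

Ranks are at least $1$, and members of $\mathcal B$ have rank at most $Q$. A cut of rank at most $Q$ has at most $n$ boundary edges. We need two facts.

**(1)** *If $X,Y\in\mathcal B$ cross, then $\operatorname{rk}(X\cap Y)+\operatorname{rk}(X^c\cap Y^c)<\operatorname{rk}X+\operatorname{rk}Y$.*

Boundary size is submodular, so it suffices to prove the strict inequality for $\mu$. A bond nested with $X$ or with $Y$ has a side disjoint from one of these two corners, so it crosses at most one of them. A bond nested with both has a side inside one of the four corners, since $X$ and $Y$ cross. It then crosses no corner. Finally, $X$ itself is counted on the right and not on the left.

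**(2)** *Let $|\partial Z|\le n$. Consider disjoint connected sets, each inside a side of $Z$, with at least $nM$ on each side. Then some member of $\mathcal B$ of rank at most $\operatorname{rk}Z$ has each of these sets inside a side, with at least $M$ on each side.*

Write $\partial Z$ as a disjoint union of the boundaries of at most $n$ bonds $Z_j$. A connected set inside a side of $Z$ spans no edge of $\partial Z$, so it lies inside a side of $Z_j$. Applied to sides of bonds, this gives $\mu(Z_j)\le\mu(Z)$.

Suppose that each $Z_j$ has a side containing fewer than $M$ of the sets. The symmetric difference of these sides has boundary $\partial Z$, so it is a side of $Z$. It contains fewer than $nM$ of the sets, a contradiction.

*Nested families.* Any two vertices are separated by finitely many members of $\mathcal B$. So a nested family $\mathcal N\subseteq\mathcal B$ is canonically the edge set of a tree [8, Chapter II]. Each vertex of $U$ is *located* at a node, in such a way that deleting an edge divides the vertices as that bond does.

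The *atoms* at a node $x$ are the far sides of the edges at $x$, together with the single vertices located at $x$. They partition $U$ into connected sets. Each member of $\mathcal N$ has a side inside one atom at $x$.

Say that a cut *$M$-splits* $\mathcal N$ if, at some node, each of its sides is a union of at least $M$ atoms. Such a cut is nested with $\mathcal N$, and it is not in $\mathcal N$ if $M\ge2$. It also $M$-splits every subfamily of $\mathcal N$, because contracting edges refines the atoms.

*The construction.* Put $M_i=(2n)^i$ and $\mathcal N_0=\emptyset$. For $1\le i\le Q$, obtain $\mathcal N_i$ by adding to $\mathcal N_{i-1}$ all members of $\mathcal B$ of rank $i$ that $M_i$-split $\mathcal N_{i-1}$. We prove by induction:

**(3)** *$\mathcal N_i$ is nested, and no cut of rank at most $i$ $nM_i$-splits it.*

This is trivial for $i=0$. Assume it for $i-1$. We first deduce:

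**(4)** *Let $X\in\mathcal N_i\setminus\mathcal N_{i-1}$. Let $Y$ cross $X$ and be nested with $\mathcal N_{i-1}$. Then each side of $X$ contains a corner of rank at least $i$.*

Consider the node at which $X$ splits $\mathcal N_{i-1}$. Each atom $E$ there lies inside a side of $Y$. Otherwise $E^c$ would, and $E^c$ contains a side of $X$, so $X$ and $Y$ would be nested. The corners are therefore unions of atoms. Each side of $X$ contains a corner with at least $M_i/2=nM_{i-1}$ atoms, and the complement of this corner contains the other side. By (3) for $i-1$, its rank is at least $i$. This proves (4).

Suppose that two new members of $\mathcal N_i$ cross. By (4), each of their four sides contains a corner of rank at least $i$. Two such corners must be opposite, which contradicts (1). So $\mathcal N_i$ is nested.

Suppose next that a cut of rank at most $i$ $nM_i$-splits $\mathcal N_i$. By (2), a member of $\mathcal B$ of some rank $j\le i$ $M_i$-splits $\mathcal N_i$, so it is not in $\mathcal N_i$. But it also $M_j$-splits $\mathcal N_{j-1}$, so it is in $\mathcal N_j$. This contradiction proves (3).

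*Each node of $\mathcal N_Q$ has boundedly many atoms.* Let $W$ be a large finite set of vertices in distinct atoms at a node $x$. Call a cut *$M$-balanced* if each side contains at least $M$ vertices of $W$.

By the treewidth bound, we can delete at most $k+1$ vertices so that each remaining component contains at most half of $W$. Some union of these components is a $|W|/4$-balanced cut with at most $n$ boundary edges. By (2), some $Y\in\mathcal B$ is $|W|/(4n)$-balanced.

Suppose that an $M$-balanced $Y\in\mathcal B$ crosses a member $X$ of $\mathcal N_Q$, and take $X$ of least rank. Name the sides of $X$ so that $X^c$ lies in an atom at $x$. Then $X^c$ contains at most one vertex of $W$. By (4) we can name the sides of $Y$ so that $\operatorname{rk}(X^c\cap Y^c)\ge\operatorname{rk}X$.

By (1), the $(M-1)$-balanced cut $X\cap Y$ has smaller rank than $Y$. By (2), so does some $(M-1)/n$-balanced member of $\mathcal B$. We replace $Y$ with it.

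After at most $Q$ replacements, $Y$ is nested with $\mathcal N_Q$. If $|W|$ exceeds a computable bound, $Y$ is still $nM_Q$-balanced. Each atom $E$ at $x$ then lies inside a side of $Y$. Indeed $E^c$ cannot, as it misses at most one vertex of $W$. So $Y$ $nM_Q$-splits $\mathcal N_Q$, contrary to (3).

*The subtrees.* The family $\mathcal N_Q$ was defined without choices, so $\mathrm{Aut}(U)$ acts on its tree. Let $T$ be this tree with each edge subdivided, the old nodes black and the new nodes white. Let $T_u$ be the subtree spanned by the locations of the vertices within distance $k$ of $u$. Its base node is the location of $u$.

Adjacent vertices are separated by boundedly many members of $\mathcal B$, so $T_u$ has bounded size. If a node lies in $T_u$, then $u$ is within distance $k$ of a vertex located there, or of the boundary of a bond at that node. There are boundedly many such $u$. ∎

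### 6.2 Assemblies

Consider a state with a ring system of width at most $k$. Apply Lemma 6.1 to each unfolding, and take the pairs $(u,x)$ with $x\in T_u$ modulo the group $\pi$. Since $\pi$ acts freely on vertices, these classes form a two-coloured forest with one tree $T_p$ for each protein $p$.

Let letters act on this forest by $(u,x)\cdot e=(u\cdot e,x)$, whenever $u\cdot e$ exists and $x\in T_{u\cdot e}$. Lemma 6.1 gives three properties.

– If $p\cdot e=q$, the domain of $e$ in $T_p$ is a nonempty subtree. It is mapped isomorphically onto a subtree of $T_q$, preserving colours, with inverse $\bar e$. If $p\cdot e$ is undefined, the domain is empty.

– Each ring of $p$ fixes the base node of $T_p$.

– Each tree, and each orbit of nodes under the letters, has at most $N$ nodes.

**Tags.** Let $r\ge1$ bound the length of the words in $\theta$. Give each protein a *mark* from a bounded set, so that distinct proteins within distance $2r$ have distinct marks. The *view* of $p$ records, for each word $w$ of length at most $r$, whether $p\cdot w$ exists and, if so, its local state and mark.

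The *tag* of $p$ consists of its view, its rings, and the tree $T_p$ with numbered nodes, colours, base node and the domains of the letters. There are boundedly many tags.

A tag is *good* if $\theta$ is true when its literals are read as follows. Literals about local states are read from the view. An unnegated equality is read from the rings. A negated equality is true if one of its terms is undefined or their marks differ. Thus the tag of $p$ is good exactly when $\theta$ is justified at $p$.

**Pieces and ports.** A *half-edge* at a node $\nu$ is a pair $(\nu,\nu')$ of adjacent nodes. A letter acts on it when it is defined at both nodes. Label each node with the tag of its protein and its own number. Label each half-edge with that tag and the unordered pair of numbers.

A *piece* is an orbit of nodes together with their half-edges, their labels and the action of the letters. A *port* is an orbit of half-edges, again with labels and action. Each port lies in one piece and takes the colour of its nodes. Reversing half-edges pairs each black port with a white port by an isomorphism.

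An *assembly* is a finite family of copies of pieces, possibly taken from different states, together with a pairing of all its black ports with all its white ports by isomorphisms.

**Lemma 6.2.** *An assembly defines a state with one protein for each base node. If all tags are good, this state satisfies $I$.*

*Proof.* Join each two paired half-edges into an edge. Consider a node with tag $t$ and number $i$. It has one half-edge for each neighbour $j$ of $i$ in the tree of $t$. This half-edge is joined to one with the same label and the opposite colour, and so to a node with tag $t$ and number $j$. Each component therefore covers the tree of its tag, and hence is a copy of that tree.

Take the components as proteins, with local states read from their tags. Suppose that the local state of a component $P$ declares the letter $e$. Then $e$ is defined on the nodes and half-edges of a nonempty subtree of $P$. The pairing commutes with $e$, so the image of this subtree is connected. Define $P\cdot e$ as the component that contains it. Then $P\cdot e\cdot\bar e=P$, and we have a state.

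The components $P$ and $P\cdot e$ contain nodes $\nu$ and $\nu\cdot e$ of one piece. So their tags are those of proteins $p$ and $p\cdot e$ in an original state. By induction on the length of words, every $P$ has the view recorded in its tag. A ring recorded in that tag fixes the base node within its piece, so it closes at $P$.

Hence every literal that is true when read from the tag is true at $P$. Since $\theta$ is a positive combination of literals, good tags give $\theta$ everywhere. ∎

The pieces of a state, with their original pairing, define that state. More generally, suppose that an assembly contains some of these pieces with the original pairings among them. Call a protein *intact* if all pieces that meet its tree are among them. An intact protein reappears as a component with the same local state, and links between intact proteins are retained.

### 6.3 Repair

Call the isomorphism classes of pieces their *types*. They lie in a computable finite set, so a family of pieces has a vector of counts.

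Let $\Lambda$ be the integer matrix that maps this vector to the following numbers. For each isomorphism class of ports, it gives the number of black ports minus the number of white ports. For each kind, it gives the number of base nodes whose tag has that kind.

We use Graver's theorem [13]. From $\Lambda$ one can compute $c$ such that every integer vector $z$ with $\Lambda z=0$ is a sum of integer vectors $z_i$ with $\Lambda z_i=0$ and $\|z_i\|_1\le c$, where each nonzero coordinate of $z_i$ has the sign of the same coordinate of $z$.

*Proof of Theorem 5.3.* Let $a$ and $b$ count the pieces of $A$ and $B$. Then $\Lambda a=\Lambda b$, so $b-a=\sum_i z_i$ as above. Adding any subfamily of the $z_i$ to $a$ gives a vector that lies between $a$ and $b$ in each coordinate.

Let $S^+$ consist of $S$ and its partners in $B$. Let $\mathcal H$ be the family of pieces of $B$ that meet the trees of $S^+$, and let $h\le b$ be its count vector. Then $\|h\|_1\le N(d+1)|S|$.

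We select summands of two sorts.

– For each type $j$ with $a_j<h_j$, select at most $h_j$ summands whose $j$-th coordinates add up to at least $h_j-a_j$.

– For each type $j$ that contains a tag which is not good, we have $b_j=0$. Select all summands that are nonzero at $j$. There are at most $a_j$ of them, and these $a_j$ add up to at most $Nv$.

Let $g$ be $a$ plus the selected summands. Then $g\ge h$ and $\Lambda g=\Lambda a$. Only types from $A$ or $B$ with good tags occur in $g$, and

$$\|g-a\|_1\le c\,(\|h\|_1+Nv).$$

We build an assembly with count vector $g$. Take a copy of $\mathcal H$ with its internal pairings. Add $\min(a_j,\,g_j-h_j)$ pieces of $A$ of each type $j$, keeping the pairings among all these pieces. Then add further copies to reach $g$. At most $\|g-a\|_1+\|h\|_1$ pieces of $A$ are left out.

Since $\Lambda g=\Lambda a$, the unpaired black and white ports of each class are equal in number. Pair them arbitrarily. By Lemma 6.2 we obtain a model of $I$, with as many proteins of each kind as $D$ has.

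It remains to name these proteins by elements of $D$. The copy of $p\in S^+$ within $\mathcal H$ is named $p$. Each intact protein of $A$ outside $S^+$ keeps its name. The others are named arbitrarily, respecting kinds.

The result agrees with $B$ on $S$. It agrees with $A$ at $p$ whenever $p$ and its partners in $A$ are intact and outside $S^+$. Each piece left out meets at most $N$ proteins, so the exceptions number at most a bounded multiple of $v+|S|$. ∎

### 6.4 Main theorem

Let $r\ge1$ now also bound the quantifier depth of $\tau$. The *core* of a rule or transition consists of its parameters and its changed proteins. A rule is *complete* if all its proteins are within distance $2r+1$ of the core, and those within distance $2r$ have no dangling link.

Every transition is an application of a complete rule, namely its restriction to distance $2r+1$ from the core. Up to isomorphism there are finitely many complete rules with given cost and parameters.

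**Lemma 6.3.** *Apply a complete rule to a precondition satisfying $I$. Whether the result satisfies $\phi$, and whether it satisfies $\downarrow\!\phi$, can be decided from the rule alone.*

*Proof.* The trigger sees only proteins within distance $r$ of the core. In either state, $\theta$ can fail only within distance $r$ of a changed protein. Its value there depends only on proteins within distance $2r$ of the core. The match is injective and no link dangles in this region, so these values can be read from the rule.

The smaller transitions correspond to those proper subsets of the changes of the rule that yield a state. The same argument applies to each of them. ∎

*Proof of Theorem 5.1.* Let $(A,B)$ satisfy $\phi(\mathbf x)$. The set $S$ of proteins within distance $r$ of $\mathbf x$ has bounded size. Theorem 5.3 with $v=0$ gives a model $B'$ of $I$ that agrees with $B$ on $S$. So $(A,B')$ satisfies $\phi(\mathbf x)$, and its cost is at most a computable constant $\beta$.

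Let $\mathcal R$ consist of the complete rules of cost at most $\beta$ that pass the test of Lemma 6.3 for $\downarrow\!\phi$. Their applications to models of $I$ satisfy $\downarrow\!\phi$. Conversely, a model of $\Downarrow\!\phi$ has cost at most $\beta$ and satisfies $\downarrow\!\phi$, so it is an application of a rule in $\mathcal R$. Thus $\mathcal R$ implements $\phi$, and its cheapest applications are the models of $\Downarrow\!\phi$.

It follows that $\Downarrow\!\phi$ holds exactly when $I$ holds, the transition is an application at $\mathbf x$ of a rule in $\mathcal R$, and no cheaper rule in $\mathcal R$ matches the precondition at $\mathbf x$. This is a first-order condition. For $\Downarrow\!(\exists\mathbf x.\,\phi)$, ask for an application at some tuple and for no cheaper match at any tuple. ∎

*Proof of Theorem 5.4.* Let $A$ and $B$ be models of $I$ on $D$. We join them by a sequence of models of $I$ on $D$ in which each step has bounded cost. In the first two stages, intact proteins keep their names at each step, and the others are named by kind.

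First write $b-a=\sum_i z_i$ as before and apply the summands one at a time. Each removes and adds at most $c$ pieces, after which the free ports can be paired. We reach an assembly with the same pieces as $B$.

Next treat the black ports in turn. Pair the current port with its partner in $B$, by the isomorphism used in $B$. If this frees two other ports, they are isomorphic, and we pair them with each other. This touches at most four pieces and does not disturb the ports already treated.

The state is now $B$ up to a permutation of names that preserves kinds. Correct it one transposition at a time.

All these states satisfy $I$, by Lemma 6.2. It therefore suffices to take the complete rules, without parameters and within the bound on cost, that pass the test of Lemma 6.3 for $I\wedge I^\star$. ∎

### 6.5 Application to scaffolds

We use two results of group theory.

– A finitely generated group is virtually free if and only if it acts on a tree with finite vertex stabilisers. The tree can then be chosen locally finite with finite quotient [17, 8].

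– *Almost stability* [9, Theorem 6.2]. Let $E$ be a free $\Gamma$-set and $E'$ any $\Gamma$-set, and let $\Gamma$ act by conjugation on the maps $E\to E'$. Two maps are *almost equal* if they differ at finitely many points. Every $\Gamma$-stable class of almost equal maps is, as a $\Gamma$-set, the vertex set of a tree on which $\Gamma$ acts.

Fix a finite generating set of $\Gamma$. An action is *$R$-free* if no nontrivial element of length at most $R$ fixes a point. Two actions on one set *differ at* a point if some generator moves it differently.

**Lemma 6.4.** *Let $\Gamma$ be finitely generated and not virtually free. For every $\beta$ there is $R$ with the following property. If an action differs from an $R$-free action at no more than $\beta$ points, then it has no point fixed by all of $\Gamma$.*

*Proof.* Otherwise take an ultraproduct of counterexamples, with $\beta$ fixed and $R\to\infty$. We obtain two actions on a set $\Omega$ that differ at finitely many points. The first is free, and the second has a fixed point $o$.

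Regard the identity of $\Omega$ as a map from the first action to the second. Each generator sends it to an almost equal map, so its class is $\Gamma$-stable. This class is therefore the vertex set of a tree with a $\Gamma$-action. Since $\Gamma$ is not virtually free, some vertex $f$ has an infinite stabiliser $H$. Thus $f$ is $H$-equivariant and is the identity outside a finite set $Y$.

All fibres of $f$ are finite, and all but finitely many are singletons. Their size is constant along each $H$-orbit of the second action. Over an infinite orbit they are therefore singletons. The preimage of a finite orbit is a finite set on which the infinite group $H$ acts freely, so it is empty.

Hence $f$ is injective and misses $o$. But an injection that is the identity outside $Y$ maps $Y$ into $Y$, and so is a bijection. This is a contradiction. ∎

*Proof of Theorem 5.2.* Consider a complex $X$ of $\mathfrak X$, with a base role $u_0$ and groups $\pi\to\Gamma$. In a model of $I_{\mathfrak X}$, the proteins with a role in $X$ and their prescribed links form a cover of $X$ in which all rings close. The group $\pi$ acts on the *fibre*, which is the set of proteins of role $u_0$. The fibre is finite, so the action factors through $\Gamma$. Conversely, every finite $\Gamma$-set is the fibre of such a cover.

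**1 ⇒ 2.** A finitely generated virtually free group is finitely presented. So the kernel of $\pi\to\Gamma$ is normally generated by finitely many closed words at $u_0$. These close in every model, and we add them to the rings of $u_0$.

Now $\Gamma$ acts freely, with finitely many orbits, on the vertices of the unfolding $\widetilde X$. Map $\widetilde X$ equivariantly to a locally finite $\Gamma$-tree with finite stabilisers and finite quotient. Assign to each vertex the subtree spanned by its own image and those of its neighbours. This is a tree decomposition with bounded bags, so $\widetilde X$ has finite treewidth.

Do this for every complex of $\mathfrak X$. In a model of an invariant over $\mathfrak X$, give each protein the rings of its role. They justify the invariant, and they use only prescribed links. Each unfolding therefore consists of copies of the graphs $\widetilde X$ and of single vertices, joined by bridges. Its treewidth is bounded independently of the model.

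**2 ⇒ 3 and 2 ⇒ 4** follow from Theorem 5.1.

**3 ⇒ 1 and 4 ⇒ 1.** Suppose that the group $\Gamma$ of $X$ is not virtually free. Let $I$ say that $I_{\mathfrak X}$ holds, that every protein is present, and that linked proteins agree on a new label $\mathsf{Active}$. Put

$$\phi(x)=\mathsf{Active}^\star(x)\wedge I\wedge I^\star .$$

Let $\mathcal A_R$ be the class of nonempty finite covers of $X$ in which all rings close, all proteins are inactive, and the fibre is $R$-free. This class is closed under disjoint union. It is nonempty because $\Gamma$ is residually finite. From each of its members we can satisfy $\phi(x)$ by activating everything.

Let $c_R$ be the least cost of a model of $\exists x.\,\phi$ with precondition in $\mathcal A_R$. We claim that $c_R\to\infty$.

Let $(A,B)$ be such a model, and let $\Omega$ be the fibre of $A$. In $B$, the inactive proteins with a role in $X$ form a cover of $X$. It has fewer proteins than $A$, so its fibre $\Omega'$ is smaller than $\Omega$. Choose an injection $\Omega'\to\Omega$ that is the identity on $\Omega\cap\Omega'$. Transport the action along it, and let $\Gamma$ fix the remaining points of $\Omega$.

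The new action on $\Omega$ has a fixed point. Represent the generators by fixed closed words at $u_0$. The two actions can differ at $p$ only if one of these words, followed from $p$ in $A$, meets a changed protein. The number of such $p$ is at most a constant times the cost of $(A,B)$. Lemma 6.4 now proves the claim.

The applications of a finite rule set have bounded cost. So no finite rule set implements $\phi$, and condition 3 fails.

Suppose that $\Downarrow\!(\exists x.\,\phi)$ is defined by a sentence of quantifier rank $q$. Let $t_R$ be a model of $\exists x.\,\phi$ of cost $c_R$, with precondition $A_R\in\mathcal A_R$. There are $R<R'$ such that $c_R<c_{R'}$ and $t_R$, $t_{R'}$ satisfy the same sentences of rank $q$. The idle transitions $(A_R,A_R)$ and $(A_{R'},A_{R'})$ then also satisfy the same sentences of rank $q$. So do the disjoint unions

$$t_R\sqcup(A_{R'},A_{R'})\qquad\text{and}\qquad t_{R'}\sqcup(A_R,A_R).$$

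Both have precondition $A_R\sqcup A_{R'}\in\mathcal A_R$. The first has least cost and the second does not. So condition 4 fails as well. ∎

*Proof of Corollary 5.5.* (a) Every finite presentation gives a scaffold with one role, two linked sites for each generator, and the relators as rings. It is undecidable whether a finitely presented group $G$ has a nontrivial finite quotient [4]. Take the scaffold with $\pi=(G*G)\times(G*G)$.

If $G$ has no nontrivial finite quotient, then $\Gamma$ is trivial. Otherwise let $F$ be one. The map from $\pi$ onto the residually finite group $(F*F)\times(F*F)$ factors through $\Gamma$. Choose $g\in G*G$ whose image in $F*F$ has infinite order. Then $(g,1)$ and $(1,g)$ generate a copy of $\mathbb Z^2$ in $\Gamma$, so $\Gamma$ is not virtually free.

(b) Residual finiteness gives a finite $R$-free action for every $R$. Delete one point and let each generator skip it. The relations then fail at a number of points that is bounded independently of $R$. Correct these permutations to an action, and put the deleted point back as a fixed point. The result differs from the original action at boundedly many points. By Lemma 6.4 the group is virtually free. ∎

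## 7 Related work

The logic and the operator $\downarrow$ come from [16]. The rule sets of [15] reproduce their formulas exactly, under sufficient typing conditions. Ours handle invariants for which this is impossible, and omit some minimal transitions. Our specifications do not include every formula deducible in [16], and we make no claim that validity is decidable for them.

Minimising the number of changes goes back at least to Forbus [12]. Graph repair by programs of rules is studied in [21]. Local mending [1, 20] bounds the repair of labels on a fixed graph, whereas rewiring is essential here.

The closest method is that of Lazarovich and Levit [19], who prove with linear estimates that finitely generated virtually free groups are stable in permutations. They also count bounded pieces, correct the counts and glue again. Theorem 5.3 applies this scheme to first-order invariants, where no group or decomposition is given, and it preserves a prescribed part of the target. Its arithmetic step is a sensitivity argument in the tradition of [13, 5]. Certifying inequalities by marks follows an idea of [14].

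Canonical tree decompositions of finite width are known for locally finite quasi-transitive graphs of finite treewidth; see [11]. Lemma 6.1 supplies the bound in terms of $d$ and $k$ alone that we need. It uses Timár's argument on boundaries [22] and the crossing count found in Krön's proof of Stallings' theorem [18]. Diestel, Jacobs, Knappe and Kurkofka [10] project decompositions from covers in the way we do.

Becker and Mosheiff [3] defined the stability rate and showed that it is not linear for $\mathbb Z^d$ with $d\ge2$. Becker and Lubotzky [2] used the deletion of a point for groups with property (T). Finite perturbations of actions are studied by Cornulier [6].

## 8 Conclusion and future work

On finite mixtures, a local trigger can be compiled to finitely many minimal rules under any local invariant of bounded width. The radius of the invariant, its disjunctions and its mandatory links are no obstacle. The rules apply whenever the specification can be met, and they include all transitions with fewest changes. For scaffolds, this is possible for all specifications exactly when the groups are virtually free.

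The converse is proved only for scaffolds. We do not know whether every invariant of unbounded width has a ring-free strengthening for which synthesis fails. Our bounds are computable but very large, and practical use would need much better ones. The rules also rewire any link that the specification leaves free, so links that must never break call for a different theory. Finally, Theorem 5.4 gives an irreducible dynamics on the models of an invariant, which is a natural place to attach reaction rates.
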